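# Fundamental Limits of High-Dimensional Histogram Generation Through Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histogram distribution of resolution $n$ on $[0,1]^d$ has $n^d$ cells, and the ReLU networks with which Perekrestenko, Eberhard, and Bölcskei generate it have on the order of $n^d$ weights. We show that in high dimension almost all of these weights can be dispensed with, and we determine how many must remain. For Wasserstein errors $1/(nd)\le\varepsilon\le c\sqrt d/n$, the number of bits necessary and sufficient to specify a generating network is, up to absolute constant factors, $n^d\exp(-\Theta((nd\varepsilon)^{2/3}))$. Up to polynomial factors, the same law governs the number of weights, even if these are arbitrary reals. For $\varepsilon$ proportional to $\sqrt d$, we give a single-letter formula for the exact exponential growth rate. We also determine the error caused by quantizing conditional densities with step $\delta$, previously bounded by $O(d^2\delta)$. For histograms whose conditional densities given all other coordinates are bounded above and below, its worst-case order is $(\delta+\delta^3\sqrt d)/n$.

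## I. Introduction

A generative network turns simple random inputs into samples of data such as images or text. These data have thousands of coordinates, each of which needs only modest accuracy. It is therefore natural to ask how large the network must be when the dimension is large and the error per coordinate is fixed or decays slowly.

Bailey and Telgarsky [1] used space-filling ReLU networks to generate uniform distributions from inputs of lower dimension. Their approach was extended to planar histograms in [12], and to histograms in any dimension by Perekrestenko, Eberhard, and Bölcskei [11]. The construction in [11] has two stages. The target is first replaced by a histogram of resolution $n$ whose conditional densities are multiples of $\delta$, at a quantization cost of $O(d^2\delta)$. This histogram is then generated to within $\sqrt d/(n2^s)$ by a network with $O(n^d+sn^{d-1})$ weights. The order $n^d$ is argued there to be optimal for $s\sim n$, because it equals the number of parameters of the histogram.

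Subsequent work has mainly considered fixed dimension. Mukherjee, Tchamkerten, and Yousefi [10] reduced the number of neurons for $d=2$ and derived a lower bound by counting linear pieces. Yang, Li, and Wang [18] obtained rates for general targets by passing through discrete distributions. Metric-entropy-optimal networks for rectifiable measures appear in [13], and rate-optimal recurrent generators in [8]. The general bounds in [8], [13], [18] have the form $C(d)\varepsilon^{-d}$, up to logarithms. They yield no saving over $n^d$ when $\varepsilon$ is a small fraction of the cell diameter $\sqrt d/n$.

The purpose of this paper is to find the limits of both stages of [11], uniformly in the dimension. Our results rest on one geometric observation. A typical point of a cell has about $td$ coordinates within $t/n$ of a cell boundary. By moving these coordinates across the boundaries, one reaches about $2^{td}$ cells at a Euclidean cost of only $\sqrt{td}\cdot t/n$. Equating this cost with $\varepsilon$ gives $td=(nd\varepsilon)^{2/3}$.

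We prove that every histogram is indeed within $\varepsilon$ of one that occupies only a fraction of order $\exp(-c(nd\varepsilon)^{2/3})$ of the cells. This yields correspondingly smaller networks, and we prove converse bounds of the same form for all networks. For every fixed $s$, the connectivity in [11] can thus be reduced by a factor exponential in $d$, and we identify the optimal exponent. The same mechanism lets rounding errors in different cells cancel. As a result, the quantization error for regular histograms does not grow with the dimension until $d\approx\delta^{-4}$, and it is cubic in $\delta$ from then on.

Several of our tools are classical. Multiscale bounds on the Wasserstein distance go back to Dudley [4], see also [15]. The new element here is a family of scales below the cell size. We further use packings by measures on subsets, as in [3], soft covering [6], [16], the change-of-measure converse of [14], and the second-moment method for random cascades [9]. That coordinates near a quantization boundary are cheap to alter is also the idea behind perturbed quantization in steganography [5].

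## II. Definitions and notation

We write $\log$ and $\ln$ for the binary and the natural logarithm, $\|\cdot\|$ for the Euclidean norm, $U$ for the uniform distribution on $[0,1]$, and $f\#P$ for a push-forward. Throughout, $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition II.1.** A *ReLU network* of depth $L$ is a composition of $L$ affine maps, with $\rho(x)=\max(x,0)$ applied coordinatewise between consecutive maps. Its *connectivity* is the number of nonzero matrix and bias entries.

**Definition II.2.** The *Wasserstein distance* $W(\mu,\nu)$ is the infimum of $\mathbb E\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. By Kantorovich duality, $W(\mu,\nu)=\|\mu-\nu\|_*$, where $\|\sigma\|_*$ is the supremum of $\int f\,d\sigma$ over $1$-Lipschitz $f$.

**Definition II.3.** The *cells* are the cubes $Q_k=\prod_i[k_i/n,(k_i+1)/n)$, $k\in\{0,\dots,n-1\}^d$. We call $k$ the *index vector* of the points of $Q_k$. The class $\mathcal E_n^d$ of *histograms* consists of the distributions on $[0,1]^d$ whose density is constant on each cell. The values of this density are the *weights* of the histogram.

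We allow zero weights, so $\mathcal E_n^d$ is the closure of the class considered in [11].

**Definition II.4.** The *metric entropy* $\mathsf H(\varepsilon)$ is the logarithm of the least number of distributions on $\mathbb R^d$ such that every $\nu\in\mathcal E_n^d$ is within $\varepsilon$ of one of them. A set $\mathcal S$ of networks *$\varepsilon$-generates* $\mathcal E_n^d$ from a source distribution $P$ if for every $\nu\in\mathcal E_n^d$ there is $\Phi\in\mathcal S$ with $W(\Phi\#P,\nu)\le\varepsilon$.

As in [11, Sec. IX], we regard $\log|\mathcal S|$ as the number of bits needed to specify a network. Clearly $\log|\mathcal S|\ge\mathsf H(\varepsilon)$. Clipping all coordinates to $[0,1]$ does not increase the distance to a histogram, so covering distributions may be assumed to live on the cube. We abbreviate
$$\tau:=nd\varepsilon,\qquad \lambda:=\log(nd+1/\varepsilon).$$

## III. Transport across cell boundaries

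This section turns the observation from the introduction into an upper and a lower bound on transport costs.

Let $T$ be the least power of two with $T\ge n$. A *scale* is a number $t\in2^{\mathbb Z}$ with $t\le T$, and all sums over $t$ range over scales. The *$t$-windows* are the following intervals.

- For $t\le1$, they are $[(k-t)/n,(k+t)/n)$ with $k$ odd and $0<k<n$.
- For $t\ge2$, they are the nonempty sets $[2tj/n,2t(j+1)/n)\cap[0,1)$ with $j\in\mathbb Z$.

Each $t$-window with $t<T$ lies in a $2t$-window, and the only $T$-window is $[0,1)$. For $t\le1$, the windows have total length at least $2t/3$.

Let $\pi_t$ send every $t$-window to its left endpoint and fix all other points. Let $\pi_t^m$ apply $\pi_t$ to the first $m$ coordinates of a vector. Put $\omega(t):=t\sqrt{\min(1,t)}$.

**Lemma III.1.** *Let $X\sim\nu\in\mathcal E_n^d$, and let $h$ be constant on cells with $\int h\,d\nu=0$. Fix $m\le d$ and a scale $t_0\le1$, and set $h_t:=\mathbb E[h(X)\mid\pi_t^m(X)]$. Then, with $L^1$ and $L^2$ norms taken under $\nu$,*
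$$\|h\nu\|_*\le\frac{6\sqrt m}{n}\Big(\omega(t_0)\|h\|_1+\sum_{t_0\le t<T}\omega(t)\|h_t\|_2\Big)+\sqrt d\,\|h_T\|_1 .$$
*If $m=d$, then $h_T=0$.*

*Proof.* Under any histogram, a given coordinate lies in a $t$-window with probability at most $\min(1,t)$, and windows have length at most $2t/n$. Hence the root mean square of $\|X-\pi_t^mX\|$ is at most $2\sqrt m\,\omega(t)/n$. Likewise, that of $\|\pi_t^mX-\pi_{2t}^mX\|$ is at most $2\sqrt m\,\omega(2t)/n\le6\sqrt m\,\omega(t)/n$.

For $1$-Lipschitz $f$ with $f(0)=0$, write
$$f(X)=\big(f(X)-f(\pi_{t_0}^mX)\big)+\sum_{t_0\le t<T}\big(f(\pi_t^mX)-f(\pi_{2t}^mX)\big)+f(\pi_T^mX).$$
Multiply by $h(X)$ and take expectations. For the first term, use that $|h|\nu$ is $\|h\|_1$ times a histogram. The term with index $t$ is a function of $\pi_t^mX$, so we may replace $h$ by $h_t$ and apply Cauchy–Schwarz. In the last term, replace $h$ by $h_T$ and use $|f|\le\sqrt d$. ∎

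Conversely, a short move cannot reach many more cells than the windows provide. Write $S^r:=\{x:\operatorname{dist}(x,S)\le r\}$.

**Lemma III.2.** *Let $\nu$ be a product of $d$ one-dimensional histograms with weights in $[1/2,3/2]$. For every union of cells $S$ and every $r>0$,*
$$\nu(S^r)\le\nu(S)\exp\big(7(ndr)^{2/3}\big).$$

*Proof.* It suffices to consider a single cell $Q=\prod_iI_i$. Let $X\sim\nu$ have marginals $\nu_i$. For $a>0$,
$$\nu(Q^r)\le e^{ar^2}\prod_i\mathbb E\,e^{-a\operatorname{dist}(X_i,I_i)^2}\le e^{ar^2}\prod_i\Big(\nu_i(I_i)+\tfrac32\sqrt{\pi/a}\Big)\le\nu(Q)\,e^{ar^2+3nd\sqrt{\pi/a}}.$$
Take $a=(ndr)^{2/3}/r^2$ and note that $1+3\sqrt\pi<7$. ∎

For very small errors we use a cruder estimate.

**Lemma III.3.** *For $\mu,\nu\in\mathcal E_n^d$,*
$$W(\mu,\nu)\ge\frac1{2n(d+1)}\sum_k|\mu(Q_k)-\nu(Q_k)|.$$

*Proof.* The function that equals $\operatorname{sign}(\mu(Q_k)-\nu(Q_k))\operatorname{dist}(x,\partial Q_k)$ on $Q_k$ is $1$-Lipschitz. For a uniform point of a cell, the distance to the boundary is the minimum of $d$ independent uniform variables on $[0,1/(2n)]$. Its mean is $1/(2n(d+1))$. ∎

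## IV. Sparse approximation and metric entropy of histograms

Given $\nu\in\mathcal E_n^d$, let $K^1,\dots,K^N$ be the index vectors of $N$ independent samples from $\nu$. Denote by $\hat\nu_N$ the average of the uniform distributions on $Q_{K^1},\dots,Q_{K^N}$. We first show that $N$ can be far smaller than the number of cells, without any assumption on $\nu$.

**Theorem IV.1.** *Let $d\ge3$ and $0<\varepsilon\le\sqrt d/n$. There is an integer*
$$N\le Cn^d(1+\tau^{-2})e^{-c\tau^{2/3}}$$
*such that $\mathbb E\,W(\hat\nu_N,\nu)\le\varepsilon$ for every $\nu\in\mathcal E_n^d$.*

*Proof.* We apply Lemma III.1 with $m=d$ and $h=d\hat\nu_N/d\nu-1$. A variance computation gives $\mathbb E\|h\|_2^2\le n^d/N$, so $\mathbb E\|h\|_1\le\min\{2,\sqrt{n^d/N}\}$.

Fix a scale $t<T$. Let $a_k(x)$ be the conditional probability of $Q_k$ given $\pi_t^d(x)$ under $\nu$, chosen so that $\sum_ka_k\le1$ everywhere. Let $b_k(x)$ be the corresponding conditional probability under the uniform distribution on the cube. Then
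$$h_t=\frac1N\sum_{j=1}^N\frac{a_{K^j}}{\nu(Q_{K^j})}-1,$$
where the summands are independent and have mean one. Since $a_k$ is a function of $\pi_t^d(x)$ and $\nu$ has constant density on $Q_k$,
$$\int a_k^2\,d\nu=\int_{Q_k}a_k\,d\nu=n^d\nu(Q_k)\int_{Q_k}a_k\,dx=n^d\nu(Q_k)\int a_kb_k\,dx .$$
Consequently,
$$\mathbb E\|h_t\|_2^2\le\frac1N\sum_{k:\,\nu(Q_k)>0}\frac{\int a_k^2\,d\nu}{\nu(Q_k)}\le\frac{n^d}N\int\max_kb_k\,dx=\frac{n^d}N\beta(t)^d,$$
where $\beta(t)$ is the value of the last integral in dimension one.

For $t\le1$, the maximum equals $1/2$ on the windows, so $\beta(t)\le1-t/3\le e^{-t/3}$. For $2\le t<T$, we have $t<n$ and hence $\beta(t)=\lceil n/(2t)\rceil/n\le1/t$.

Let $t_0$ be a scale with $u:=t_0d\in[1,d]$. Using $d\ge3$, we obtain
$$\sum_{t_0\le t<T}\omega(t)\beta(t)^{d/2}\le t_0^{3/2}e^{-u/6}\sum_{j\ge0}2^{3j/2}e^{-(2^j-1)/6}+C2^{-d/2}\le Ct_0^{3/2}e^{-u/6}.$$
The last step uses $2^{-d/2}\le Cd^{-3/2}e^{-d/6}$. Lemma III.1 now gives an absolute constant $C_1\ge1$ such that
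$$nd\;\mathbb E\,W(\hat\nu_N,\nu)\le C_1u^{3/2}\Big(\min\big\{2,\sqrt{n^d/N}\big\}+e^{-u/6}\sqrt{n^d/N}\Big).\tag{1}$$

Put $v=(\tau/(3C_1))^{2/3}$, so that $v\le d$.

- If $v\ge2$, choose $u\in(v/2,v]$ and $N=\lceil n^de^{-u/3}\rceil\le2n^de^{-u/3}$.
- If $v<2$, choose $u\in[1,2)$ and $N=\lceil36C_1^2n^d/\tau^2\rceil$.

In both cases the right side of (1) is at most $\tau$, and $N$ obeys the stated bound. ∎

Sampling cells turns out to be essentially the best way to describe a histogram.

**Theorem IV.2.** *There is an absolute constant $c_0>0$ such that, for $d\ge3$ and $0<\varepsilon\le c_0\sqrt d/n$,*
$$c\,n^de^{-28\tau^{2/3}}\log(2+1/\tau)\le\mathsf H(\varepsilon)\le C\,n^de^{-c\tau^{2/3}}\log(2+1/\tau).$$
*The upper bound holds for all $0<\varepsilon\le\sqrt d/n$.*

*Proof.* With $N$ from Theorem IV.1, the possible values of $\hat\nu_N$ form an $\varepsilon$-cover. The logarithm of their number is at most
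$$\log\binom{N+n^d}{N}\le\min\Big\{N\log\big(e(1+n^d/N)\big),\ n^d\log\big(e(1+N/n^d)\big)\Big\}.\tag{2}$$
Both expressions increase with $N$. The first gives the upper bound for $\tau\ge1$, after decreasing $c$. The second gives it for $\tau<1$.

For the lower bound, choose $c_0$ so that $e^{-28\tau^{2/3}}\ge2^{-d/3}$. Then $N:=\lfloor n^de^{-28\tau^{2/3}}/4\rfloor\ge1$. Let $\nu$ be uniform on the cube. Some member $\mu$ of an optimal cover is within $\varepsilon$ of $\hat\nu_N$ with probability at least $2^{-\mathsf H(\varepsilon)}$. Fix one realization $\nu'$ within $\varepsilon$ of $\mu$, let $S$ be the union of its cells, and put $r=8\varepsilon$. By Lemma III.2, $\nu(S^r)\le1/4$.

Whenever $W(\hat\nu_N,\mu)\le\varepsilon$, we have
$$2\varepsilon\ge W(\hat\nu_N,\nu')\ge r\big(1-\hat\nu_N(S^r)\big),$$
so that $\hat\nu_N(S^r)\ge3/4$. But $\hat\nu_N(S^r)$ is an average of $N$ independent $[0,1]$-valued variables of mean at most $1/4$. Hoeffding's inequality gives $2^{-\mathsf H(\varepsilon)}\le e^{-N/2}$. This proves the lower bound for $\tau\ge1/144$.

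Now let $\tau<1/144$. By Lemma III.3, two histograms within $\varepsilon$ of the same distribution have mass vectors at $\ell_1$-distance at most $6\tau$. Drop one of the $n^d$ masses and compare the volume of the resulting simplex with that of an $\ell_1$-ball of radius $6\tau$. This gives
$$2^{\mathsf H(\varepsilon)}\ge(12\tau)^{-(n^d-1)}\ge\tau^{-(n^d-1)/2}.\qquad∎$$

## V. Size of generative networks

We now transfer these bounds to ReLU networks. The construction uses standard bit extraction, see, e.g., [2].

**Lemma V.1.** *Let $B\in\{0,1\}^J$ be a random string consisting of a prefix of fixed length that takes at most $N$ values, followed by fair bits independent of each other and of the prefix. For every $\gamma>0$, there is a network $\Psi:\mathbb R\to[0,1]^J$ of depth $J+2$ and connectivity at most $C(N+J^2)$ such that $\Psi\#U$ is within $\gamma$ of the law of $B$ in total variation.*

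*Proof.* Split $[0,1)$ into intervals whose lengths are the probabilities of the prefixes. Let $f$ map each of them affinely onto the dyadic interval of numbers whose binary expansion starts with that prefix. Under $U$, the first $J$ digits of $f$ have the law of $B$. After a change on a set of measure $\gamma/2$, the function $f$ is continuous with at most $2N$ linear pieces. It is then realized by one hidden layer with $O(N)$ weights.

Starting from $v_0=f(x)$, compute
$$b_j=\frac{\rho(v_{j-1}-\frac12+\zeta)-\rho(v_{j-1}-\frac12)}{\zeta},\qquad v_j=2\rho(v_{j-1})-b_j,\qquad j=1,\dots,J.$$
Each step takes one layer with three neurons, plus one neuron for each digit already found. For every fixed $v_0\in[0,1)$, the $b_j$ are its binary digits once $\zeta>0$ is small enough. Hence $\zeta$ can be chosen so that extraction fails with probability at most $\gamma/2$. ∎

For the converse we use two published results.

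- A real-valued ReLU network with a fixed graph, $M\ge2$ real parameters, and depth $L$ has pseudo-dimension at most $CML\log M$ [2].
- A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ has, for every distribution $P$ and $0<\eta\le1$, an $\eta$-cover in $L^1(P)$ of size at most $e(V+1)(2e/\eta)^V$ [7].

**Lemma V.2.** *Let $d\ge3$, $0<\varepsilon\le\sqrt d$, and $M\ge1$, and let $P$ be any distribution on $\mathbb R^{d'}$ with $d'\le d$. If the networks of depth at most $L$ and connectivity at most $M$ $\varepsilon$-generate $\mathcal E_n^d$ from $P$, then*
$$\mathsf H\big((1+1/d)\varepsilon\big)\le CMLd^2\lambda^2 .$$

*Proof.* Theorem IV.2 gives $\mathsf H(\varepsilon)\le Cn^d\lambda$, so we may assume $M\le n^d$. Then $\log(2M+1)\le Cd\lambda$.

Delete all hidden neurons that lie on no path from an input to an output, absorbing constant neurons into biases. At most $M$ hidden neurons and $M$ edges remain, so there are at most $L(1+L(M+d)^2)^M$ possible graphs. For a fixed graph, each output coordinate depends on at most $2M+1$ parameters. After clipping to $[0,1]$, it therefore ranges over a class of pseudo-dimension at most $CMLd\lambda$.

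Cover each of the $d$ coordinates to within $\varepsilon/d^2$ in $L^1(P)$. This covers the clipped push-forwards to within $\varepsilon/d$ in $W$. The logarithm of the total size of these covers, over all graphs, is at most $CMLd^2\lambda^2$. ∎

This brings us to our main result on network size.

**Theorem V.3.** *Let $d\ge3$.*

*(a) For $0<\varepsilon\le\sqrt d/n$, there is a set $\mathcal S$ of networks that $\varepsilon$-generates $\mathcal E_n^d$ from $U$ and satisfies*
$$\log|\mathcal S|\le Cn^de^{-c\tau^{2/3}}\log(2+1/\tau).$$
*Its members have depth at most $Cd\lambda$ and connectivity at most $Cn^de^{-c\tau^{2/3}}+Cd^2\lambda^2$.*

*(b) Let $0<\varepsilon\le c_0\sqrt d/(2n)$, and let $P$ be any source of dimension at most $d$. Every set $\mathcal S$ that $\varepsilon$-generates $\mathcal E_n^d$ from $P$ satisfies*
$$\log|\mathcal S|\ge cn^de^{-C\tau^{2/3}}\log(2+1/\tau).$$
*If its members have depth at most $L$, then one of them has connectivity at least $cn^de^{-C\tau^{2/3}}/(Ld^2\lambda^2)$.*

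*Proof.* (a) By Theorem IV.1, the target is within $\varepsilon/2$ of a realization of $\hat\nu_N$. This realization occupies at most $\min\{N,n^d\}\le Cn^de^{-c\tau^{2/3}}$ cells.

Let $B$ consist of the index vector of a sample from this realization, written with $\lceil\log n\rceil$ bits per coordinate, followed by $r=\lceil\log(4\sqrt d/(n\varepsilon))\rceil$ fair bits per coordinate. Its length is $J\le Cd\lambda$. A linear map sends $B$ to the corner of a uniformly chosen subcube of side $2^{-r}/n$ of the encoded cell. The law of this point is within $\varepsilon/4$ of $\hat\nu_N$.

Merge the linear map into the last layer of the network from Lemma V.1. The outputs lie in $[0,2]^d$, so the choice $\gamma=\varepsilon/(8\sqrt d)$ adds an error of at most $\varepsilon/4$. We use one network for each possible value of $\hat\nu_N$, and (2) bounds their number.

(b) Combine Theorem IV.2 with $\log|\mathcal S|\ge\mathsf H(\varepsilon)$ and with Lemma V.2. ∎

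At the accuracy $\varepsilon=\sqrt d/(n2^s)$ of [11, Thm. VI.6], we have $\tau^{2/3}=d\,2^{-2s/3}$. The term $n^d$ can therefore be replaced by $n^d\exp(-cd\,2^{-2s/3})$. The number of bits reaches the order $n^d$ only at $s=\frac32\log d-O(1)$. For fixed $d$ and $s\to\infty$, the regime of the optimality remark in [11], the saving disappears.

Our networks use finer weights than those of [11]. The bound on $\log|\mathcal S|$ shows, however, that the saving does not come from packing more information into each weight.

## VI. The exact growth rate

The constants in the exponents of Theorem V.3(a) and (b) differ. This section closes the gap when the error per coordinate is fixed.

**Definition VI.1.** For $p\in\mathcal E_n^1$, let $Y\sim p$ and $K=\lfloor nY\rfloor$. With mutual information measured in nats, set
$$R(p,D):=\inf\{I(K;Z):\ \mathbb E(Y-Z)^2\le D\},\qquad R_n(D):=\sup_{p\in\mathcal E_n^1}R(p,D).$$
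The infimum is over all $[0,1]$-valued $Z$ jointly distributed with $Y$.

Distortion is measured against $Y$, whereas only information about its cell is charged. Quantities of this kind arise in source coding with secrecy constraints [17]. Mutual information is convex in the channel, so $R(p,\cdot)$ and $R_n$ are convex. Being finite, they are continuous on $(0,\infty)$.

**Theorem VI.2.** *Fix $n\ge2$ and $0<D<1$. Among all sets $\mathcal S$ of networks of depth at most $d^2$ that $\sqrt{Dd}$-generate $\mathcal E_n^d$ from $U$, let $\ell_d$ be the least value of $\log|\mathcal S|$ and $M_d$ the least value of the maximal connectivity. Then*
$$\lim_{d\to\infty}\frac{\ln(1+\ell_d)}d=\lim_{d\to\infty}\frac{\ln(1+M_d)}d=R_n(D).$$

*Proof. Upper bound.* Fix $0<D'<D$, $\gamma>0$, and $r\in\mathbb N$ with $\sqrt{D'}+2^{1-r}<\sqrt D$. Put $R=R_n(D')$. The *type* of an index vector is the element of $\mathcal E_n^1$ whose cell masses are the relative frequencies of its entries. There are at most $(d+1)^n$ types.

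For each type $p$, choose $Z$ with $\mathbb E(Y-Z)^2\le D'$ and $I(K;Z)\le R+\gamma$. Round $Z$ to a grid of $2^r$ points. This does not increase $I(K;Z)$ and adds at most $2^{-r}$ to the root mean square error. Let $V_p(\cdot\mid j)$ be the law of the rounded $Z$ given $K=j$, and let $q_p$ be its unconditional law.

For an index vector $k$ of type $p$, put $V_k=\bigotimes_iV_p(\cdot\mid k_i)$. Coupling coordinatewise shows that $V_k$ is within $\sqrt d(\sqrt{D'}+2^{-r})$ of the uniform distribution on $Q_k$. Hence any $\nu\in\mathcal E_n^d$ is within the same distance of $\sum_k\nu(Q_k)V_k$.

Under $V_k$, the variable $\ln(V_k/q_p^{\otimes d})$ is a sum of independent terms, with total mean at most $d(R+\gamma)$. Its variance is at most
$$d\;\mathbb E\ln^2\frac{\mathbb P(K\mid Z)}{\mathbb P(K)}\le4nd,$$
because $x\ln^2x\le1$ on $[0,1]$. Let $q$ be the average of $q_p^{\otimes d}$ over all types, and let $V_k'$ be the restriction of $V_k$ to the set $\{V_k\le e^{d(R+2\gamma)}q\}$. By Chebyshev's inequality, the discarded mass is $o(1)$, uniformly in $k$.

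Draw $N=\lceil e^{d(R+3\gamma)}\rceil$ index vectors $K^j$ from $\nu$. Bounding absolute deviations by standard deviations and applying Cauchy–Schwarz, we get
$$\mathbb E\sum_z\Big|\frac1N\sum_jV'_{K^j}(z)-\mathbb EV'_{K^1}(z)\Big|\le\sum_z\sqrt{\frac{e^{d(R+2\gamma)}q(z)\,\mathbb EV'_{K^1}(z)}N}\le e^{-\gamma d/2}.$$
Thus some average of $N$ of the $V_k$ is within $\sqrt d(\sqrt{D'}+2^{-r}+o(1))$ of $\nu$.

Next, round the probabilities of each $V_p(\cdot\mid j)$ to multiples of $2^{-3r}$ that sum to one. This changes each factor by at most $2^{-2r}$ in total variation, and so costs at most $2^{-r}\sqrt d$ in $W$. Each factor can now be described by $O_r(1)$ bits and sampled with $3r$ fair bits.

Apply Lemma V.1 with a prefix that lists the $d$ factors of one of the $N$ mixture components. Every output coordinate is a function of $O_r(1)$ bits and is computed by one further hidden layer. For large $d$, we obtain at most $n^{dN}$ networks that $\sqrt{Dd}$-generate $\mathcal E_n^d$, each of depth $O_r(d)$ and connectivity $O_r(N+d^2)$. Letting $\gamma\downarrow0$ and $D'\uparrow D$ proves the upper bound.

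*Lower bound.* We may assume $R_n(D)>0$. Fix $p$, $D<D'<D''$, and $0<R<R(p,D'')$. Let $\nu=p^{\otimes d}$ and $N=\lceil e^{dR}\rceil$. We claim that, uniformly over distributions $\mu$ on the cube,
$$\mathbb E\,W(\hat\nu_N,\mu)\ge(1-o(1))\sqrt{D'd}.\tag{3}$$

For each realization of the $N$ cells, couple $Y\sim\hat\nu_N$ and $Z\sim\mu$ optimally. Unconditionally, $Y\sim\nu$, and $Z$ is independent of the sampled cells. The index vector $K$ of $Y$ therefore satisfies
$$\mathbb P(K=k,\ Z\in A)\le N\nu(Q_k)\mu(A).$$

If (3) fails, then for some $\theta>0$ and infinitely many $d$ the event $\|Y-Z\|^2\le D'd$ has probability at least $\theta$. Let $(Y',K',Z')$ be the triple conditioned on this event, and let $(Y^*,K^*,Z^*)$ be its entries at a uniformly random coordinate. Write $\bar p$ for the cell masses of $p$. The law of $(K',Z')$ has density at most $N/\theta$ with respect to $\bar p^{\otimes d}\otimes\mu$. By the chain rule and the convexity of relative entropy,
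$$\ln\frac N\theta\ge\mathrm{KL}\big(P_{K'Z'}\,\big\|\,\bar p^{\otimes d}\otimes P_{Z'}\big)\ge\sum_i\mathrm{KL}\big(P_{K_i'Z_i'}\,\big\|\,\bar p\otimes P_{Z_i'}\big)\ge d\,I(K^*;Z^*).$$

Similarly, $\mathrm{KL}(P_{Y^*}\|p)\le\ln(1/\theta)/d$. By Pinsker's inequality, $Y^*$ can be coupled with some $Y^\circ\sim p$ so that $\mathbb P(Y^\circ\ne Y^*)=o(1)$. Then $\mathbb E(Y^\circ-Z^*)^2\le D'+o(1)$, and Fano's inequality gives $I(\lfloor nY^\circ\rfloor;Z^*)\le R+o(1)$. This contradicts $R<R(p,D'')$ and proves (3).

Changing one sampled cell changes $W(\hat\nu_N,\mu)$ by at most $\sqrt d/N$. By (3) and McDiarmid's inequality, there is $c'=c'(D,D')>0$ such that, for large $d$,
$$\mathbb P\big(W(\hat\nu_N,\mu)\le(1+1/d)\sqrt{Dd}\big)\le e^{-c'N}.$$
A union bound over a cover gives $\mathsf H((1+1/d)\sqrt{Dd})\ge c'N$. This bounds $\ell_d$ directly, and it bounds $M_d$ through Lemma V.2. Finally, let $R\uparrow R(p,D'')$ and $D''\downarrow D$, and take the supremum over $p$. ∎

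The base $n$ in the connectivity $n^d$ can thus be lowered to $e^{R_n(D)}$, and no further. The proof shows that $1+\mathsf H(\sqrt{Dd})$ has the same growth rate. Theorem IV.2 then gives
$$c\,(n^2D)^{1/3}\le\ln n-R_n(D)\le28\,(n^2D)^{1/3}\qquad\text{for } n^2D\le c_0^2 .$$

## VII. Quantization of conditional distributions

We turn to the first stage of the construction in [11]. The following notion is that of [11, Defs. VI.1 and VI.2].

**Definition VII.1.** Let $1/\delta\in\mathbb N$. A histogram is *$\delta$-quantized* if, for every $i$, the conditional weights of $X_i$ given $X_1,\dots,X_{i-1}$ are positive integer multiples of $\delta$. We write $W_\delta(\nu)$ for the distance from $\nu$ to the set of $\delta$-quantized members of $\mathcal E_n^d$.

By [11, Thm. VII.2], $W_\delta(\nu)\le2\sqrt d/n+\frac12d(d+1)(n-1)\delta$. The proof there rounds masses rather than weights, so in the present normalization it yields a quantization term of order $d^2\delta$. We compare against this better reading.

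We use the following rounding. Given weights $w_0,\dots,w_{n-1}$ with sum $n$, and $\xi$ uniform on $[0,1)$, put
$$s_k=\sum_{j<k}w_j,\qquad\tilde s_k=\delta\lfloor s_k/\delta+\xi\rfloor,\qquad\tilde w_k=\tilde s_{k+1}-\tilde s_k.\tag{4}$$
Then $\sum_k\tilde w_k=n$, $\mathbb E\tilde w_k=w_k$, and $|\tilde s_k-s_k|<\delta$. Moreover, $\tilde w_k/\delta$ is the floor or the ceiling of $w_k/\delta$.

For arbitrary targets, the sharp order follows from a short argument.

**Theorem VII.2.** *With the supremum taken over all distributions on $[0,1]^d$,*
$$c\Big(\frac{\sqrt d}n+\min\{d\delta,\sqrt{d\delta}\}\Big)\le\sup_\nu W_\delta(\nu)\le\frac{2\sqrt d}n+\min\{d\delta,\sqrt{d\delta}\}.$$

*Proof.* Obtain $X'$ from $X\sim\nu$ by replacing each coordinate, independently with probability $\delta$, by a uniform variable. Then $\mathbb E\|X-X'\|\le\min\{d\delta,\sqrt{d\delta}\}$. Let $K$ be the index vector of $X'$, with the point $1$ assigned to the last cell.

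Construct $\tilde K_1,\dots,\tilde K_d$ in turn. Given $\tilde K_1,\dots,\tilde K_{i-1}$, the conditional weights of $K_i$ are at least $\delta$. Round them by (4) with $\xi=0$, and draw $\tilde K_i$ from the rounded law by the quantile coupling with $K_i$, using fresh randomness. The partial sums move by less than the smallest weight, so $|\tilde K_i-K_i|\le1$. A uniform point of $Q_{\tilde K}$ has a $\delta$-quantized law and lies within $2\sqrt d/n$ of $X'$.

For the lower bound, let $\nu$ be the point mass at $0$, and let $Y$ have a $\delta$-quantized law. First, $\mathbb E\|Y\|\ge\|\mathbb EY\|\ge\sqrt d/(2n)$. Second, the number of coordinates of $Y$ exceeding $1/2$ stochastically dominates $B\sim\mathrm{Bin}(d,\delta/2)$. By Hölder's inequality,
$$2\,\mathbb E\|Y\|\ge\mathbb E\sqrt B\ge\frac{(\mathbb EB)^{3/2}}{(\mathbb EB^2)^{1/2}}\ge c\min\{d\delta,\sqrt{d\delta}\}.\qquad∎$$

This lower bound reflects only the finite resolution and the requirement that all weights be positive. To isolate the effect of rounding, we consider histograms for which positivity is no obstacle.

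**Definition VII.3.** Let $0<\kappa\le1/2$. A histogram with positive weights is *$\kappa$-regular* if the conditional density of each coordinate, given all other coordinates, takes values in $[\kappa,1/\kappa]$.

No independence or decay of correlations is assumed. Regularity ensures that the windows leave the cell uncertain.

**Lemma VII.4.** *There is $\alpha=\alpha(\kappa)>0$ with the following property. Let $X$ have a $\kappa$-regular law, and let $X'$ be a conditionally independent copy of $X$ given $\pi_t^m(X)$. For $j\le m$, the first $j$ indices of $X$ and $X'$ agree with probability at most $(1+t)^{-\alpha j}$.*

The proof is deferred to the appendix. With this lemma, we obtain the cubic law announced in the introduction.

**Theorem VII.5.** *For every $\kappa\in(0,1/2]$, there are $c,C,\delta_0>0$, depending only on $\kappa$, such that for all $n\ge2$, $d\ge1$, and $\delta\le\delta_0$ with $1/\delta\in\mathbb N$,*
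$$c\,\frac{\delta+\delta^3\sqrt d}n\le\sup_{\nu\in\mathcal E_n^d,\ \nu\text{ is }\kappa\text{-regular}}W_\delta(\nu)\le C\,\frac{\delta+\delta^3\sqrt d}n .$$

*Proof.* Steps 1–3 establish the upper bound, and Step 4 the lower bound. Put $\eta=2\delta/\kappa$. Let $m_1,m_2,m_3$ be the least powers of two with
$$m_1\ge\frac8\alpha,\qquad m_2\ge\frac8\alpha\Big(1+\log\frac1\delta\Big),\qquad m_3\ge\eta^{-2}.$$
We may assume $\alpha\le1$. For small $\delta_0$, we have $m_1\le m_2\le m_3$, $8\eta^2\le\alpha$, and $\big(\frac{1+\eta}{1-\eta}\big)^{m_2}\le2$.

*Step 1: Construction.* Let $p_0$ be the density of $\nu$. We define random histogram densities $p_1,\dots,p_d$ as follows. For each prefix of $i-1$ indices, round the conditional weights of $X_i$ under $p_{i-1}$ by (4), using an independent $\xi$ for every prefix. Let $w_i(x)$ be the conditional weight at $x$, and let $e_i(x)$ be its rounded value minus $w_i(x)$. Set
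$$p_i=\begin{cases}p_{i-1}+e_i\displaystyle\int_0^1p_{i-1}\,dx_i,&i\le m_2,\\[2mm] p_{i-1}\,(1+e_i/w_i),&i>m_2.\end{cases}$$
Both updates preserve the law of the first $i-1$ coordinates and give $X_i$ the rounded conditional weights. The additive update also preserves the joint law of all coordinates other than $X_i$.

By induction, $|p_i/p_{i-1}-1|\le\eta$. Indeed, if this holds up to step $j\le m_2$, then under $p_j$ the conditional density of each coordinate given all others is at least $\kappa/2$. Since $|e_i|<\delta$, this gives the bound for the additive updates. For $i>m_2$, the conditional law of $X_i$ given the preceding coordinates is the same under $p_{i-1}$ as under $p_{m_2}$. Hence $w_i\ge\kappa/2$, which gives the bound for the multiplicative updates. In particular, $p_d$ is positive and $\delta$-quantized.

*Step 2: Second moments.* Let $\Delta_i=(p_i-p_{i-1})/p_0$. For each $x$, the $\Delta_i(x)$ are martingale differences with respect to the successive roundings. Step 1 and induction give
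$$\mathbb E\Delta_i(x)^2\le\eta^2(1+\eta^2)^{i-1}.$$
Moreover, $\mathbb E\Delta_i(x)\Delta_{i'}(x')=0$ unless $i=i'$ and $x,x'$ share their first $i-1$ indices.

Let $h=(p_b-p_a)/p_0$ with $a<b$, and define $h_t$ as in Lemma III.1 with $m=b$. Then $\|h_t\|_2^2$ is the mean of $h(X)h(X')$ over the pair in Lemma VII.4. Therefore
$$\mathbb E\|h\|_2^2\le\eta^2\sum_{j=a}^{b-1}(1+\eta^2)^j,\qquad\mathbb E\|h_t\|_2^2\le\eta^2\sum_{j=a}^{b-1}(1+\eta^2)^j(1+t)^{-\alpha j}.\tag{5}$$
For $a\ge m_1$, Bernoulli's inequality also gives
$$\sum_t\omega(t)(1+t)^{-\alpha a/4}\le\sum_{t\in2^{\mathbb Z}}\frac{t^{3/2}}{(1+\alpha at/8)^2}\le Ca^{-3/2}.\tag{6}$$

*Step 3: Transport cost.* We split the updates into three groups, omitting those with index above $d$.

(i) Each of the first $m_1$ updates costs at most $\delta/n$. With the other coordinates fixed, it changes the distribution function of $X_i$ by at most $\delta/n$, by (4).

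(ii) Let $a<d$ be a power of two with $m_1\le a<m_3$, and let $b=\min\{2a,d\}$. Since $(1+\eta^2)^{m_3}\le e^2$, (5) gives
$$\mathbb E\|h\|_1\le e\eta\sqrt a,\qquad\mathbb E\|h_t\|_2\le e\eta\sqrt a\,(1+t)^{-\alpha a/2}.$$
Lemma III.1 with $t_0=1/a$, together with (6), yields
$$\mathbb E\,W(p_a,p_b)\le\frac{C\eta}{n\sqrt a}+\sqrt d\;\mathbb E\|h_T\|_1 .$$
If $a<m_2$, all updates in the block are additive. The law of the last $d-b$ coordinates is then unchanged, so $h_T=0$. If $a\ge m_2$, then $T\ge n\ge2$ gives
$$\mathbb E\|h_T\|_1\le e\eta\sqrt a\;2^{-\alpha a/4}\,n^{-\alpha m_2/4}\le e\eta\sqrt a\;2^{-\alpha a/4}\,\frac{\delta^2}n .$$
Summing over $a$, this group costs at most $C(\delta+\delta^3\sqrt d)/n$ in expectation.

(iii) If $d>m_3$, take $a=m_3$ and $b=d$. Let $t_0$ be the least scale with $t_0\ge4\eta^2/\alpha$, so that $t_0\le8\eta^2/\alpha\le1$. For $t\ge t_0$, we have $(1+t)^{\alpha/2}\ge e^{\alpha t_0/4}\ge1+\eta^2$. Hence (5) gives
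$$\mathbb E\|h_t\|_2^2\le\eta^2(1+t)^{-\alpha a/2}\sum_{j\ge a}(1+\eta^2)^{-(j-a)}\le2(1+t)^{-\alpha a/2}.$$
Also $\|h\|_1\le2$ and $h_T=0$. By Lemma III.1 and (6),
$$\mathbb E\,W(p_{m_3},p_d)\le\frac{C\sqrt d}n\big(t_0^{3/2}+m_3^{-3/2}\big)\le\frac{C\delta^3\sqrt d}n .$$

Adding the three contributions shows that some realization of $p_d$ attains the upper bound.

*Step 4: Lower bound.* Let $\nu$ be the $d$-fold product of the histogram with weights $v_k=1+(-1)^k\delta/2$, except that $v_{n-1}=1$ if $n$ is odd. It is $\kappa$-regular. Let $\mu$ be any $\delta$-quantized histogram. Each of its conditional weight vectors $w$ satisfies $|w_k-v_k|\ge\delta/2$ for at least $2n/3$ indices $k$. Applying Lemma III.3 to the first marginals gives
$$W(\mu,\nu)\ge\frac\delta{12n}.\tag{7}$$

At the same indices, $(\sqrt{w_k}-\sqrt{v_k})^2\ge\delta^2/32$, and hence $\frac1n\sum_k\sqrt{w_kv_k}\le1-\delta^2/96$. Summing out the coordinates from last to first, we find
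$$\sum_k\sqrt{\mu(Q_k)\nu(Q_k)}\le e^{-u},\qquad u:=\frac{\delta^2d}{96}.$$
Let $S$ be the union of the cells with $\mu(Q_k)>\nu(Q_k)$. Then $\nu(S)\le e^{-u}$ and $\mu(S)\ge1-e^{-u}$. For $r=(u/14)^{3/2}/(nd)$, Lemma III.2 gives $\nu(S^r)\le e^{-u/2}$. If $u\ge4$, it follows that
$$W(\mu,\nu)\ge r\big(\mu(S)-\nu(S^r)\big)\ge\frac r2=\frac{c\,\delta^3\sqrt d}n,$$
which together with (7) proves the claim. If $u<4$, then $\delta^3\sqrt d\le20\delta$, and (7) suffices. ∎

It is essential that different prefixes be rounded differently. For the target in Step 4, applying (7) to every marginal shows that any $\delta$-quantized *product* distribution has error at least $\delta\sqrt d/(12n)$. In high dimension, an optimal quantization of independent coordinates must therefore make them dependent.

Theorem VII.5 can be combined directly with the $(\delta/n)$-quantized networks of [11, Thm. VI.6], whose own error is $\sqrt d/(n2^s)$. For regular histograms and $d\ge2^{4s/3}$, the coarsest step that keeps the quantization error at this order is $\delta=\Theta(2^{-s/3})$, independently of $n$ and $d$. The bound $O(d^2\delta)$ would call for $\delta=O(2^{-s}n^{-1}d^{-3/2})$. The lower bounds of this section concern the quantization stage only, whereas those of Sections V and VI apply to any network construction.

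## Appendix: Proof of Lemma VII.4

If $x$ lies in a $t$-window that meets $y$ cells, put $g(x)=1/(1+(y-1)\kappa^2)$. Outside the windows, put $g(x)=1$. Note that a window meets all of its cells in intervals of equal length.

Let $i\le m$, and condition on $\pi_t^m(X)$ and on all coordinates other than $X_i$. If $X_i$ lies in a window, it is distributed according to its conditional density restricted to that window. By regularity, each value of its index then has probability at most $g(X_i)$. Since $g(X_i)$ is a function of $\pi_t^m(X)$, the chain rule shows that each value of the first $j$ indices has probability at most $\prod_{i\le j}g(X_i)$ given $\pi_t^m(X)$.

The probability in the lemma is thus at most $\mathbb E\prod_{i\le j}g(X_i)$. Integrating out one coordinate at a time, it suffices to prove
$$\int_0^1gw\,dx\le(1+t)^{-\alpha}\tag{8}$$
for every density $w$ with values in $[\kappa,1/\kappa]$.

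The windows with $y\ge2$ have total length at least $\frac23\min(1,t)$, and $g\le1-\kappa^2/2$ on them. Hence
$$\int_0^1gw\,dx\le1-\frac{\kappa^3}3\min(1,t).$$
This implies (8) for all $t\le8\kappa^{-6}$, provided that $\alpha\le1/2$ is small enough in terms of $\kappa$.

For $t>8\kappa^{-6}$, there are $\lceil n/(2t)\rceil\le2n/t$ windows, because $t\le T<2n$. A window of $y$ cells has length $y/n$, and $g\le1/(\kappa^2y)$ on it. Therefore
$$\int_0^1gw\,dx\le\frac2{\kappa^3t}\le(1+t)^{-1/2}.\qquad∎$$
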